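# Strategic Classification for Every Learnable Cost Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who know the rule by which they will be judged can change their attributes, at some cost, in order to pass it. Hardt, Megiddo, Papadimitriou and Wootters showed that a nearly optimal rule can still be learned efficiently if the cost function is *separable*. For a minimum of $k$ separable costs they stated a running time of $O(m^k)$ on $m$ examples, and asked whether the problem is fixed-parameter tractable.

We give a fixed-parameter approximation scheme for every cost function under which strategy-robust learning is possible at all. These are the costs of finite *breadth*; a minimum of $k$ separable costs has breadth at most $k$. For breadth $k$ and $0<\alpha\le1$, our algorithm reaches error $(1+\alpha)\,\mathrm{opt}+\varepsilon$ from $m=O((k+\log(1/\delta))/(\alpha\varepsilon))$ examples. It takes time $(1+O(1/\alpha))^k\,\mathrm{poly}(m)$, given a feasibility test for the cost, and it has a uniform guarantee over any statistically learnable concept class.

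The number of examples is optimal. Approximating the optimum requires $\Omega((1+1/\alpha)^k)$ feasibility tests. With purely additive error the problem is W[1]-hard, which answers the original question in the negative.

## 1 Introduction

Consider a lender who keeps a file of borrowers who defaulted. She knows that applicants polish their records, so she refuses every application that someone in the file could have produced at a reasonable price. If she uses the whole file, this rule is too cautious: one defaulter with excellent credentials shuts out most good customers. She might instead use a random part of the file, test the resulting rule, and try again. We show that this procedure learns nearly optimal rules whenever any procedure does, and we determine how many tries it needs.

**Informal description of the model and results.** We work in the game of Hardt, Megiddo, Papadimitriou and Wootters [HMPW16]. A player called Jury publishes a classifier. A player called Contestant may then pay to alter his input, and Jury is scored against the label of the unaltered input. The main theorem of [HMPW16] gives Jury an efficient, nearly optimal strategy for separable costs, and that paper extends it to minima of a few separable costs. We improve on this as follows.

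- We replace separability by the weakest condition that permits learning.
- For any fixed approximation ratio, we reduce the running time from $m^k$ to $2^{O(k)}\mathrm{poly}(m)$, with an optimal number of examples.
- We prove lower bounds for both the base and the exponent of our running time.

### 1.1 The model

Fix a population $X$ and a cost function $c:X\times X\to\mathbb R_+$ under which every $x$ has a move of cost zero. Jury publishes $f:X\to\{-1,1\}$. Contestant, holding $x$, moves to a point $y$ that maximizes $f(y)-c(x,y)$.

Acceptance is worth 2 to him, so we say that $x$ *affords* $y$ if $c(x,y)<2$. As in [HMPW16], he does not pay for acceptance when he is indifferent. The inputs that end up accepted are therefore
$$\Gamma(f)=\{x: x\text{ affords some }y\text{ with }f(y)=1\}.$$
Let $\mathcal U$ be the family of all sets $\Gamma(f)$. It contains $\emptyset$ and $X$, and it is closed under unions.

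Examples $(x,\ell)$ are drawn from a distribution $P$ on $X\times\{-1,1\}$ with marginal $\mathcal D$ on $X$. In the original game $\ell=h(x)$ for a target classifier $h$; we also allow random labels. For $U\subseteq X$ put
$$\mathrm{err}(U)=P(x\in U,\ \ell=-1)+P(x\notin U,\ \ell=1).$$
Write $\mathrm{err}(f)=\mathrm{err}(\Gamma(f))$ and $\mathrm{opt}=\inf_f\mathrm{err}(f)$, with the infimum over *all* classifiers. Then $1-\mathrm{opt}$ is the strategic maximum of [HMPW16], and $\mathrm{opt}\le1/2$. We assume that all sets and events below are measurable, which is automatic for countable $X$.

### 1.2 Strategy-robust learning

Jury knows $c$ and sees independent examples. With probability at least $1-\delta$, she wants a classifier satisfying
$$\mathrm{err}(f)\le(1+\alpha)\,\mathrm{opt}+\varepsilon. \tag{1}$$
The number of examples may depend on $c,\alpha,\varepsilon,\delta$, but not on $P$. *Strategy-robust learning* in the sense of [HMPW16] is the case $\alpha=0$. Since $\mathrm{opt}\le1/2$, it follows from the case $\alpha=\varepsilon$ after rescaling $\varepsilon$.

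The guarantee is *uniform* over a concept class $\mathcal H$ if one draw of the unlabeled points and of the algorithm's coins serves all targets. That is, with probability at least $1-\delta$, for every $h\in\mathcal H$, the output on the labels $h(x)$ satisfies (1) for the target $h$.

### 1.3 Our contributions

The *breadth* of $c$ is the largest number of individuals each of whom affords a point that none of the others affords. Our algorithm accesses $c$ through one kind of feasibility test: does $x$ afford a point that no member of a given list affords? For a minimum of linear costs, this is linear programming.

**Theorem 1.1 (Informal).** *For every cost of breadth $k$ and $\varepsilon\le\alpha\le1$, guarantee (1) can be achieved with $m=O((k+\log(1/\delta))/(\alpha\varepsilon))$ examples in time $(1+O(1/\alpha))^k\,\mathrm{poly}(m)$. It holds uniformly over a class of VC dimension $d$ if $k$ is replaced by $(k+d)\log(2\alpha/\varepsilon)$ in the sample bound.*

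The formal version also allows $\alpha>1$. Here are three special cases, for a single target and constant $\delta$.

| | Costs | Error | Examples $m$ | Time, up to $\mathrm{poly}(m)$ |
|---|---|---|---|---|
| [HMPW16] | minimum of $k$ separable | $\mathrm{opt}+\varepsilon$ | $O(k\log(k/\varepsilon)/\varepsilon^2)$ | $m^k$ |
| This paper | breadth $k$ | $\mathrm{opt}+\varepsilon$ | $O(k/\varepsilon^2)$ | $O(1/\varepsilon)^k$ |
| This paper | breadth $k$ | $1.01\,\mathrm{opt}+\varepsilon$ | $O(k/\varepsilon)$ | $2^{O(k)}$ |
| This paper | breadth $k$ | $(k+1)\,\mathrm{opt}+\varepsilon$ | $O(k/\varepsilon)$ | $1$ |

Breadth can be far smaller than the number of separable terms. Some metrics of breadth two need $|X|^{\Omega(1)}$ terms.

**Theorem 1.2 (Informal).** *No cost of infinite breadth admits strategy-robust learning. For every cost of breadth $k\ge2$, the single-target sample bound above is optimal when labels may be random. Approximating $\mathrm{opt}$ within a factor $1+\alpha$ requires $\Omega((1+1/\alpha)^k)$ feasibility tests in the worst case.*

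Our last result settles the question at the end of Section 4 of [HMPW16]. It also shows that the factor $1+\alpha$ cannot be dropped from a fixed-parameter algorithm.

**Theorem 1.3 (Informal).** *Strategy-robust learning with additive error is W[1]-hard for minima of $k$ linear costs. Under the randomized Exponential Time Hypothesis, it cannot be done in time $g(k)(|X|/\varepsilon)^{o(k)}$.*

### 1.4 Related work

The closest results are Theorems 2.3 and 3.3 of [HMPW16], summarized in the first row of the table. (The informal Theorem 1.9 there lists a time polynomial in $\exp(k)$. We compare with the formal bound $O(m^k)$, to which the open question refers.) Diana, Sharifi-Malvajerdi and Vakilian [DSV24] extend the separable algorithm to several groups, in time exponential in the number of groups.

Much later work concerns sample complexity. Zhang and Conitzer [ZC21] and Sundaram et al. [SVXY23] show that it is governed by the VC dimension of the class induced by best responses; see also [CMMS24, FMNRS26]. For transitive manipulations, [ZC21] also compete with all classifiers. Breadth is this VC dimension for the class of all classifiers, without transitivity. The parameter itself is known from set systems [ADHMS16] and as a centered star number [Han24]. Those sample bounds, combined with exhaustive search, would give additive error $\varepsilon$ in time $O(1/\varepsilon^2)^k\mathrm{poly}(m)$. Our main contribution is computational: we halve that exponent, remove $\varepsilon$ from the base for fixed $\alpha$, and prove corresponding lower bounds.

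The sample bound in Theorem 1.1 has the form of the optimal agnostic rate, recently attained for general VC classes [MQZ26]. For general classes that rate requires predictors outside the class [HLZ24]. Jury can only induce members of $\mathcal U$, so we analyze our algorithm directly.

Several ingredients are borrowed. Using the whole file of negative examples is the closure algorithm [HSW90]. Resampling until a sample misses the bad examples is an old device [KL93]. Our leave-one-out estimate is the sampling lemma of Gärtner and Welzl [GW01], and Claim A.1 is the counting argument of Clarkson and Shor [CS89]. Aronov and Har-Peled [AH08] use sampling to approximate linear programming with violated constraints in fixed dimension. Section 4 is close to the hardness of box discrepancy [GKWW12].

## 2 Cost functions of bounded breadth

Recall that a separable cost has the form $\max\{0,c_2(y)-c_1(x)\}$. Under such a cost, of any two individuals, one affords everything that the other does. Breadth measures how far a cost is from having this property.

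**Definition 2.1.** A *matching* of size $j$ consists of points $x_1,\dots,x_j$ and $y_1,\dots,y_j$ such that $x_i$ affords $y_{i'}$ exactly when $i=i'$. The *breadth* of $c$ is the supremum of the sizes of its matchings.

**Proposition 2.2.** *A minimum of $k$ separable costs has breadth at most $k$. On the other hand, there are $n$-point metrics of breadth at most two such that any minimum of separable costs with the same affordable moves has $n^{\Omega(1)}$ terms.*

*Proof.* In a matching of size $k+1$, two pairs $(x,y)$ and $(x',y')$ are affordable through the same term. For that term,
$$(c_2(y)-c_1(x))+(c_2(y')-c_1(x'))<4\le(c_2(y')-c_1(x))+(c_2(y)-c_1(x')).$$
The two sides are equal, a contradiction.

Next take an $n$-vertex graph of girth at least 7 and chromatic number $n^{\Omega(1)}$ [Erd59]. Put adjacent vertices at distance $2.5$ and other distinct vertices at distance $1.5$. A matching of size three gives a closed non-backtracking walk $x_1y_2x_3y_1x_2y_3x_1$, which the girth forbids. Given a minimum of separable costs with the same affordable moves, color each $x$ by a term through which $x$ affords itself. The displayed inequality, with $y=x$ and $y'=x'$, shows that this coloring is proper. ∎

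Our classifiers are *blacklists*. For finite $B\subseteq X$, define
$$f_B(y)=1\iff\text{no member of }B\text{ affords }y,\qquad V(B)=\Gamma(f_B).$$
An *escape query* $(x,B)$ asks whether $x\in V(B)$. This is the feasibility test mentioned above.

Let $R_m(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1m\sum_i\sigma_ih(x_i)$ denote Rademacher complexity under $\mathcal D$. Throughout, $C$ is a sufficiently large absolute constant and $\varepsilon,\delta\in(0,1/2)$. Algorithm 1, given below, makes $O(m^3(1+320/\alpha)^k)$ escape queries and does $\mathrm{poly}(m)$ other work per query. It has the following uniform guarantee.

**Theorem 2.3.** *Let $c$ have breadth at most $k$, and let $0<\alpha\le1$. Let $\mathcal H$ be a concept class and $\mathcal D$ a distribution. Suppose that either*

*(a) $R_m(\mathcal H)+\sqrt{(k+\ln(1/\delta))/m}\le\varepsilon/C$, or*

*(b) $\mathcal H$ has VC dimension $d$, $\varepsilon\le\alpha$, and $m\ge C\big((k+d)\ln(2\alpha/\varepsilon)+\ln(1/\delta)\big)/(\alpha\varepsilon)$.*

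*Then, with probability at least $1-\delta$, Algorithm 1 satisfies (1) simultaneously for all $h\in\mathcal H$.*

For a single target, the logarithm disappears and $\alpha$ may be arbitrary. The proof is in Appendix A.

**Theorem 2.4.** *Let $c$ have breadth at most $k$, let $\alpha>0$, and suppose that*
$$m\ge C\Big(1+\frac1\alpha\Big)\frac{k+(1+\alpha)\ln(1/\delta)}{\varepsilon}.$$
*Then, for every $P$, Algorithm 1 satisfies (1) with probability at least $1-\delta$.*

Here is the idea. Suppose that the best classifier lets in $t$ negative examples. A blacklist that avoids them admits everyone whom the best classifier admits. To admit only $\alpha t$ further negative examples, it seems that we must list each negative example with probability about $k/(\alpha t)$. Such a list avoids the $t$ forbidden examples with probability only $e^{-\Theta(k/\alpha)}$. However, at most $k$ of its entries matter. If we thin it by a factor $\alpha$, those entries survive with probability $\alpha^k$, and the forbidden examples are avoided with probability $e^{-O(k)}$.

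> **Algorithm 1: random blacklists**
>
> **Inputs:** $k$, $\alpha$, and two independent samples of $m$ labeled examples each.
>
> 1. Set $\rho=\alpha/40$.
> 2. Draw $\lceil6m(1+8/\rho)^k\rceil$ independent, uniformly random orderings of the first sample.
> 3. For every prefix of every ordering, including the empty prefix, let $B$ consist of the negative examples in the prefix. Compute the error of $V(B)$ on the second sample.
>
> **Return:** the classifier $f_B$ for which this error is smallest.

**Remark 2.5 (Access to the cost).** For a separable cost, an escape query asks whether $c_2(X)$ meets the interval $[\max_{b\in B}c_1(b)+2,\ c_1(x)+2)$. The algorithm of [HMPW16] likewise intersects $c_2(X)$ with intervals. For a minimum of separable costs, the query concerns the joint range of the functions $c_2$. This is more than [HMPW16] assume, but $\mathcal U$ itself depends on the joint range. For $c(x,y)=\min_{j\le k}\langle a_j,y-x\rangle_+$ on a polyhedron, $k$ linear programs answer the query. For an explicitly listed $X$, a scan does.

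**Proof of Theorem 2.3.** Given points $x_1,\dots,x_n$, possibly with repetitions, write $V(I)=V(\{x_i:i\in I\})$ for $I\subseteq[n]$. The *trace* of $U\in\mathcal U$ is $\mathrm{tr}(U)=\{i:x_i\in U\}$. A *$p$-random* subset contains each element independently with probability $p$.

**Claim 2.6.**

*(a) $V(B)$ is the largest member of $\mathcal U$ disjoint from $B$. In particular, it shrinks as $B$ grows.*

*(b) At most $k$ indices $i\in I$ satisfy $x_i\in V(I\setminus\{i\})$.*

*(c) Every $I$ has a subset $I_0$ with $|I_0|\le k$ and $V(I_0)=V(I)$.*

*(d) The VC dimension of $\mathcal U$ equals the breadth of $c$.*

*Proof.* For (a), $\Gamma(f)$ is disjoint from $B$ exactly when $f\le f_B$. For (b), each such $x_i$ affords a point $y_i$ that no $x_{i'}$ with $i'\in I\setminus\{i\}$ affords, and these pairs form a matching. For (c), deleting an index with $x_i\notin V(I\setminus\{i\})$ does not change the blacklist classifier. Delete such indices one at a time until none is left, and apply (b).

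For (d), accepting subsets of the $y_i$ in a matching shatters the $x_i$. Conversely, if $x_1,\dots,x_j$ are shattered, a classifier that lets in only $x_i$ among them supplies the point $y_i$ of a matching. ∎

The next claim is the heart of the argument.

**Claim 2.7.** *Let $s,t>0$ and $p=2k/(2k+s+t)$. Let $I$ be a $p$-random subset of $[n]$. For every trace $T$ with $|T|\le t$,*
$$\Pr\big[I\cap T=\emptyset\ \text{ and }\ |\mathrm{tr}(V(I))\setminus T|\le s\big]\ge\tfrac12(1+8t/s)^{-k}.$$

*Proof.* Put $q=2k/(2k+s)$. Let $Q$ be a $q$-random subset of $[n]\setminus T$, and let $Z=|\mathrm{tr}(V(Q))\setminus T|$. For $i\notin T$, let $E_i$ be the event $x_i\in V(Q\setminus\{i\})$. It is independent of the event $i\in Q$, so Claim 2.6(b) gives $q\sum_i\Pr[E_i]\le k$. Also, $x_i\in V(Q)$ exactly when $E_i$ holds and $i\notin Q$. Hence
$$\mathbb E Z=(1-q)\sum_i\Pr[E_i]\le k(1-q)/q=s/2,$$
and $Z\le s$ with probability at least $1/2$.

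Now form $I$ by keeping each element of $Q$ with probability $\theta=p/q\ge s/(s+t)$, and each element of $T$ with probability $p$, all independently. Then $I$ is $p$-random. Given $Q$, fix $Q_0\subseteq Q$ as in Claim 2.6(c). With conditional probability at least $\theta^k(1-p)^t$ we have $Q_0\subseteq I\subseteq Q$. In that case $I\cap T=\emptyset$ and $V(I)=V(Q)$.

Finally, put $w=t/(s+t)$. Then $(1-p)^t=(1+2k/(s+t))^{-t}\ge e^{-2kw}$. By convexity, $e^{2w}\le1+7w$ on $[0,1]$. Therefore
$$\theta^k(1-p)^t\ge\Big(\frac{s+t}{s}\,(1+7w)\Big)^{-k}=(1+8t/s)^{-k}.\qquad∎$$

Let $\mathrm{neg}(A)$ be the number of negative examples of the first sample that lie in $A$. The following claim holds for every $\alpha>0$.

**Claim 2.8.** *Fix the points of the first sample. With probability at least $1-e^{-m}$ over the orderings, for every labeling of these points and every $U\in\mathcal U$, the algorithm examines a list $B$ with*
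$$U\subseteq V(B)\qquad\text{and}\qquad\mathrm{neg}(V(B)\setminus U)\le\rho\,\mathrm{neg}(U).$$

*Proof.* Let $S\subseteq[m]$ index the negative examples, and let $T\subseteq S$ index those in $U$. Take traces on $S$. By Claim 2.6(a), it suffices that some prefix meets $S$ in a set $I$ with $I\cap T=\emptyset$ and $|\mathrm{tr}(V(I))\setminus T|\le\rho|T|$. This condition depends only on $(S,T)$, and there are at most $3^m$ such pairs.

If $T=\emptyset$, the full prefix works. Otherwise, generate an ordering by sorting independent uniform numbers in $[0,1]$. The indices with number below $p$ form a prefix, which meets $S$ in a $p$-random set. By Claim 2.7 with $t=|T|$ and $s=\rho t$, one ordering succeeds with probability at least $\frac12(1+8/\rho)^{-k}$. So all orderings fail with probability at most $e^{-3m}$. A union bound finishes the proof, since $3^me^{-3m}\le e^{-m}$. ∎

It remains to pass from the samples to the distribution. Let $\mathrm{err}_1$ and $\mathrm{err}_2$ be the empirical errors on the two samples.

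**Claim 2.9.** *Under either hypothesis of Theorem 2.3, with probability at least $1-\delta/2$, for all $h\in\mathcal H$, $U\in\mathcal U$ and $j\in\{1,2\}$,*
$$|\mathrm{err}_j(U)-\mathrm{err}(U)|\le\rho\,\mathrm{err}(U)+\varepsilon/5.$$

*Proof.* (a) The loss is $|h-u|/2$, where $u$ is the $\pm1$ indicator of $U$. By contraction, the loss class has Rademacher complexity at most $(R_m(\mathcal H)+R_m(\mathcal U))/2$. We use two standard facts [BBL05, Section 3]. A class of VC dimension at most $k$ has Rademacher complexity $O(\sqrt{k/m})$. For a $[0,1]$-valued class of complexity $R$, with probability $1-\delta/4$ all empirical means are within $O(R+\sqrt{\ln(1/\delta)/m})$ of their expectations. With Claim 2.6(d), these bound the deviation by $\varepsilon/5$.

(b) By Sauer's lemma, the error sets $U\triangle h^{-1}(1)$ form a class of VC dimension $D=O(k+d)$. The relative approximation theorem [LLS01, HS11] states the following for $\rho,p\in(0,1/2]$. A sample of size $O((D\ln(1/p)+\ln(1/\delta))/(\rho^2p))$ estimates the measure of every set $A$ in such a class within $\rho\max\{\mathcal D(A),p\}$, with probability $1-\delta/4$. Apply it to both samples with $p=\varepsilon/(2\alpha)$. ∎

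Both hypotheses imply $e^{-m}\le\delta/2$. So Claims 2.8 and 2.9 hold together with probability at least $1-\delta$. Fix $h$ and $U$. Let $V=V(B)$ be given by Claim 2.8, and let $f$ be the output. Then $\mathrm{err}_1(V)\le(1+\rho)\mathrm{err}_1(U)$ and $\mathrm{err}_2(f)\le\mathrm{err}_2(V)$. Claim 2.9 turns these into
$$(1-\rho)\,\mathrm{err}(V)\le(1+\rho)^2\,\mathrm{err}(U)+(2+\rho)\varepsilon/5,$$
$$(1-\rho)\,\mathrm{err}(f)\le(1+\rho)\,\mathrm{err}(V)+2\varepsilon/5.$$
Since $\rho\le1/40$, it follows that $\mathrm{err}(f)\le(1+6\rho)\,\mathrm{err}(U)+\varepsilon$. Taking the infimum over $U$ proves Theorem 2.3. ∎

## 3 General cost functions

We now ask whether another algorithm could handle more costs, or use fewer examples or queries. The first two questions are answered by the classical lower-bound constructions for VC classes.

**Proposition 3.1.** *Let $c$ have a matching of size $k\ge2$.*

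*(a) Achieving (1) with $\varepsilon=\delta=1/10$ takes more than $k/2$ examples, even with deterministic labels and $\mathrm{opt}=0$. Hence $c$ admits strategy-robust learning only if its breadth is finite.*

*(b) If $2\varepsilon\le\alpha\le1/16$ and $\delta\le1/8$, achieving (1) for all $P$ takes $\Omega((k+\ln(1/\delta))/(\alpha\varepsilon))$ examples.*

*Proof.* The points $x_1,\dots,x_k$ of the matching are shattered by $\mathcal U$. For (a), give them equal mass and label them uniformly at random. With at most $k/2$ examples the expected error is at least $1/4$, whereas (1) would make it at most $1/5$.

For (b), put $w=2\varepsilon/\alpha$ and $b=8\alpha$. For $\sigma\in\{-1,1\}^{k-1}$, define $P_\sigma$ as follows. The point $x_k$ has mass $1-w$ and label $-1$. Each other $x_i$ has mass $w/(k-1)$, and has label $\sigma_i$ with probability $(1+b)/2$. Then $\mathrm{opt}\le w/2$, so (1) allows excess error at most $\alpha w$. Each wrong sign costs $wb/(k-1)$. The learner must therefore recover at least $7/8$ of the signs with probability $1-\delta$.

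The Kullback–Leibler divergence between any two of these distributions is at most $4wb^2=512\alpha\varepsilon$. Suppose that the learner uses $m$ examples. The Bretagnolle–Huber inequality for $\sigma$ and $-\sigma$ gives $512\alpha\varepsilon m\ge\ln(1/(4\delta))$. This proves (b) for bounded $k$. For large $k$, take $e^{\Omega(k)}$ sign vectors at pairwise Hamming distance greater than $(k-1)/4$. Fano's inequality then also gives $\alpha\varepsilon m=\Omega(k)$. ∎

Part (b) holds for deterministic labels too, provided each $x_i$ has a duplicate that affords the same points: give the two copies opposite labels.

Next we show that the factor $(1+O(1/\alpha))^k$ is needed to approximate the optimum, for every $k$ and $\alpha$.

**Theorem 3.2.** *For every $k\ge1$ and $\alpha>0$ there are a finite $X$, a distribution $\mathcal D$, a target $h$ and a number $\eta\ge1/(3+3\alpha)$ with the following property. Suppose that a randomized algorithm accesses $c$ through evaluations and escape queries. Suppose that, for all costs of breadth at most $k$, it distinguishes $\mathrm{opt}\le\eta$ from $\mathrm{opt}\ge(1+\alpha)\eta$ with probability $2/3$. Then it makes at least $\frac16(1+1/\alpha)^k$ queries in the worst case.*

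*Proof.* Let $n$ be large, $t=\lfloor(n-k+1)/(1+\alpha)\rfloor$ and $\eta=t/(2n)$. The population consists of:

- one positive point of mass $1/2$;
- a set $Z$ of $n$ negative points, each of mass $1/(2n)$;
- a point $y_F$ of mass zero for every $F\subseteq Z$.

Some subsets of $Z$ will be *active*. Set $c(x,y_F)=3$ if $F$ is active and $x\in F$, and let every other move be free. In the cost $c_0$, the active sets are those with fewer than $k$ elements. In the cost $c_G$, one further set $G$ of size $n-t\ge k$ is active.

These costs have breadth at most $k$. Indeed, in a matching of size $j\ge2$, every destination is some $y_F$ with $F$ active and $|F|\ge j-1$. At most one destination is $y_G$, so $j-1<k$.

Under $c_0$, accepting nothing has error $1/2$, and accepting anything lets in at least $n-k+1$ negative points. So $\mathrm{opt}\ge(n-k+1)/(2n)\ge(1+\alpha)\eta$. Under $c_G$, accepting only $y_G$ has error $\eta$.

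Choose $G$ uniformly. A fixed evaluation distinguishes $c_G$ from $c_0$ with probability at most $1/\binom nt$. Now consider an escape query $(x,B)$. If $B\subseteq Z$ and $|B|<k$, then under both costs the answer is yes exactly when $x\notin B$. Otherwise the answer is no under $c_0$, and it is also no under $c_G$ unless $B\subseteq G$. This exception has probability at most $(1-t/n)^k$. For large $n$, both probabilities are at most $2(1+1/\alpha)^{-k}$.

Fix the algorithm's coins and follow its run on $c_0$. If it makes at most $q$ queries, its run on $c_G$ differs with probability at most $2q(1+1/\alpha)^{-k}$. Averaged over the coins, this probability must be at least $1/3$. ∎

Algorithm 1 solves this distinguishing problem: run it with parameters $\alpha/3$ and $\varepsilon=\alpha\eta/3$, and estimate the error of its output on fresh examples. So for approximating $\mathrm{opt}$, it is optimal up to a constant factor in $\alpha$ and the polynomial overhead. Theorem 3.2 makes no claim about a learner that cannot estimate its own payoff. The next section covers all learners.

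## 4 W[1]-hardness

Can the exponent be removed when the cost is given by an explicit formula? We show that it cannot, already for
$$c(x,y)=\min_{i\le k}\max\{0,\,3y_i-3x_i\} \tag{2}$$
on an explicitly listed set $X\subset\mathbb Z^k$. Running times below include the time to evaluate the output classifier at a point.

**Theorem 4.1.** *Suppose that strategy-robust learning for (2), with $\delta=1/3$, is possible in time $g(k)(|X|/\varepsilon)^{O(1)}$ for a computable $g$. Then $k$-Clique has a randomized fixed-parameter algorithm. If it is possible in time $g(k)(|X|/\varepsilon)^{o(k)}$, then the randomized Exponential Time Hypothesis fails. The same holds for approximating $\mathrm{opt}$ within $\varepsilon$ when $\mathcal D$ and $h$ are given in full.*

*Proof.* Take $k\ge2$ and a graph on $[n]$ with at least one edge. Let $A$ be its adjacency matrix, extended by $A(0,\cdot)=A(\cdot,0)=0$. The population consists of:

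- the points of $[n]^k$ with at most two coordinates different from 1;
- for $i\in[k]$ and $s\in[n+1]$, a point $e_{i,s}$ whose $i$th coordinate is $s$ and whose other coordinates are $n+1$.

Thus $|X|=O(k^2n^2)$. Start with all weights $w(x)$ equal to zero. For each $i<j$ and $u,u'\in[n]$, add
$$A(u,u')-A(u-1,u')-A(u,u'-1)+A(u-1,u'-1)$$
to the weight of the point with $x_i=u$, $x_j=u'$ and all other coordinates 1. For $v\in[n]^k$, telescoping gives
$$\sum_{x\le v}w(x)=\sum_{i<j}A(v_i,v_j), \tag{3}$$
where $\le$ is coordinatewise. Let $W=\sum_x|w(x)|$, so that $0<W\le k^2n^2$. Set $\mathcal D(x)=|w(x)|/W$, and let $h(x)=-1$ exactly when $w(x)>0$.

Given a classifier $f$, put $v_i=\min(\{y_i:f(y)=1\}\cup\{n+1\})-1$. Under (2), $x$ affords $y$ exactly when $x_i\ge y_i$ for some $i$. So a point $x\in[n]^k$ ends up rejected exactly when $x\le v$, and
$$1-\mathrm{err}(f)=\mathcal D(h=1)+\frac1W\sum_{x\le v}w(x).$$
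The sum is zero if some $v_i=0$. Every $v\in[n]^k$ can be obtained, by accepting just the points $e_{i,v_i+1}$.

By (3), the sum equals $\binom k2$ if $v_1,\dots,v_k$ form a clique, and is at most $\binom k2-1$ otherwise. Take $\varepsilon=1/(3k^2n^2)$. An approximation of $\mathrm{opt}$ within $\varepsilon$ decides whether there is a clique. If there is one, any classifier with error at most $\mathrm{opt}+\varepsilon$ reveals one, through the vector $v$ computed by evaluating it on $X$.

Finally, $k$-Clique is W[1]-complete, and a $g(k)n^{o(k)}$-time algorithm for it yields a subexponential algorithm for 3SAT [CHKX06]. ∎

The lower bound of Theorem 3.2 has base $1+1/\alpha$, while our algorithm has base $1+O(1/\alpha)$. We do not know the best constant, or whether a deterministic algorithm can attain the same running time.

## A Proof of Theorem 2.4

We keep Claims 2.6–2.8 and replace Claim 2.9 by a finer analysis, using standard symmetrization and chaining. Write
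$$\mu(A)=P(x\in A,\ \ell=-1),\qquad\pi(A)=P(x\in A,\ \ell=1),\qquad L=k+\ln(1/\delta).$$
We prove the theorem with failure probability $5\delta$; rescaling $\delta$ changes only $C$.

We use Bernstein's inequality in the following form. If $|\varphi|\le1$ and $\mathbb E\varphi^2\le v$, then, except with probability $2e^{-z}$, the mean of $\varphi$ on $m$ examples differs from $\mathbb E\varphi$ by at most
$$\sqrt{2vz/m}+2z/m. \tag{4}$$

**Claim A.1.** *On any finite sequence of points, the distinct traces $T$ satisfy $\sum_Tz^{|T|}\le(1-z)^{-k}$ for $0<z<1$. For $t>0$, at most $(e(1+t/k))^k$ of them have size at most $t$.*

*Proof.* By Claim 2.6(a), $V([n]\setminus T)$ has trace $T$. By Claim 2.6(c), a $(1-z)$-random set $I$ therefore has $\mathrm{tr}(V(I))=T$ with probability at least $(1-z)^kz^{|T|}$. These events are disjoint, which gives the first statement. For the second, take $z=t/(t+k)$ and use $z^{-t}\le e^k$. ∎

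**Claim A.2.** *Let $\mathcal W\subseteq\mathcal U$ be finite, with $\mu(W)\le r$ for all $W\in\mathcal W$, and let $0<u\le r$. There is a subfamily $\mathcal N$ of size at most $(66r/u)^k$ such that every $W\in\mathcal W$ has $\mu(W\triangle W')\le u$ for some $W'\in\mathcal N$.*

*Proof.* Let $\mathcal N$ be a maximal subfamily with pairwise $\mu$-distances greater than $u$. Draw $n$ examples and keep the negative ones. By the law of large numbers, for large $n$ there is an outcome in which the traces of $\mathcal N$ have sizes at most $2rn$ and pairwise differ in more than $un$ positions.

Apply Claim 2.7 to each of these traces, with $t=2rn$ and $s=un/2$. If the events for two traces both occurred, both traces would lie inside $\mathrm{tr}(V(I))$ and would differ in at most $2s=un$ positions. So the events are disjoint, and $|\mathcal N|\le2(1+32r/u)^k\le(66r/u)^k$. ∎

**Claim A.3.** *Fix $A\subseteq X$ and let $\tau=16(k\ln17+\ln(4/\delta))=O(L)$. With probability at least $1-\delta$, every $U\in\mathcal U$ satisfies*
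$$m\mu(U\cap A)\le6\,\mathrm{neg}(U\cap A)+2\tau\qquad\text{and}\qquad\mathrm{neg}(U\cap A)\le6m\mu(U\cap A)+2\tau.$$

*Proof.* Suppose that some $U$ violates the claim. Put $\lambda=m\mu(U\cap A)$ and $N=\mathrm{neg}(U\cap A)$. Let $N'$ be the corresponding count in an independent sample of size $m$.

If $\lambda>6N+2\tau$, Chebyshev's inequality gives $N'\ge\lambda/2\ge3N+\tau$ with probability at least $1/2$. If $N>6\lambda+2\tau$, Markov's inequality gives $N'\le2\lambda$, and hence $N\ge3N'+\tau$, with probability at least $1/2$. So the failure probability is at most twice the probability that some $U$ has
$$N+N'\ge\tau\qquad\text{and}\qquad|N-N'|\ge(N+N')/2.$$

Fix both samples, and swap their $i$th examples independently with probability $1/2$ for each $i$. Take traces on the negative examples in $A$ from both samples. For a trace $T$ we have $N+N'=|T|$, and $N-N'$ is a sum of at most $|T|$ independent signs. By Hoeffding's inequality and Claim A.1, the failure probability is at most
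$$4\sum_{|T|\ge\tau}e^{-|T|/8}\le4e^{-\tau/16}(1-e^{-1/16})^{-k}\le4e^{-\tau/16}17^k=\delta.\qquad∎$$

Let $\mathcal V$ be the family of all $V(B)$, where $B$ ranges over sets of negative examples from the first sample. By Claim 2.6(a), each $V\in\mathcal V$ equals $V(B')$, where $B'$ consists of all those negative examples outside $V$. So $V$ is determined by its trace on the negative examples. If Claim A.3 holds for $A=X$, then Claim A.1 gives, for an absolute constant $C_1$,
$$|\{V\in\mathcal V:\mu(V)\le r\}|\le(C_1rm/k)^k\qquad\text{for all }r\ge L/m. \tag{5}$$

Put $a=\min\{\rho,1\}$ and $\gamma=a\,\mathrm{opt}+KL/(am)$, where $K$ is a large absolute constant.

**Claim A.4.** *Fix a first sample satisfying (5). With probability at least $1-\delta$ over the second sample, every $V\in\mathcal V$ satisfies*
$$|\mathrm{err}_2(V)-\mathrm{err}(V)|\le\tfrac12\max\{\mathrm{err}(V)-\mathrm{opt},\ \gamma\}.$$

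*Proof.* Fix an integer $j\ge0$ and set
$$g=2^j\gamma,\qquad r=\mathrm{opt}+g,\qquad\Lambda=(j+1)L,\qquad\mathcal W=\{V\in\mathcal V:\mathrm{err}(V)\le r\}.$$
By the definition of $\gamma$,
$$L/m\le r\le2g/a\qquad\text{and}\qquad\Lambda/(am)\le g/K. \tag{6}$$
We show that, except with probability $2e^{-\Lambda}$, the deviation is at most $g/4$ throughout $\mathcal W$. These probabilities sum over $j$ to at most $\delta$. The claim then follows by using, for each $V$, the least $j$ for which $V\in\mathcal W$.

First we observe that nearly optimal sets which are close on negative points are also close on positive points. For $V,W\in\mathcal W$, the union $V\cup W$ belongs to $\mathcal U$, so
$$\mathrm{opt}\le\mathrm{err}(V\cup W)=\mathrm{err}(V)+\mu(W\setminus V)-\pi(W\setminus V).$$
Thus $\pi(W\setminus V)\le\mu(W\setminus V)+g$. Together with the symmetric inequality, this gives
$$\mathcal D(V\triangle W)\le2\mu(V\triangle W)+2g. \tag{7}$$

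Let $J=\lfloor\log_2(r/g)\rfloor$ and $u_i=2^{-i}r$ for $0\le i\le J$, so that $g\le u_J<2g$. Claim A.2 gives a subfamily $\mathcal N_i\subseteq\mathcal W$ of size at most $(66\cdot2^i)^k$ at scale $u_i$. For each $V\in\mathcal W$, fix $V_i\in\mathcal N_i$ with $\mu(V\triangle V_i)\le u_i$. By (7), $\mathcal D(V\triangle V_i)\le4u_i$. Put $V_{J+1}=V$.

Let $\psi_V$ be the indicator that $V$ misclassifies an example. Then $\psi_V=\sum_{i=0}^{J+1}\varphi_i$, where $\varphi_0=\psi_{V_0}$ and $\varphi_i=\psi_{V_i}-\psi_{V_{i-1}}$. Each $|\varphi_i|\le1$. As $V$ ranges over $\mathcal W$:

- for $i\le J$, there are at most $M_i=(66\cdot2^i)^{2k}$ functions $\varphi_i$, each with $\mathbb E\varphi_i^2\le12u_i$;
- by (5), there are at most $M_{J+1}=(C_1rm/k)^k$ functions $\varphi_{J+1}$, each with $\mathbb E\varphi_{J+1}^2\le8g$.

Apply (4) to all these functions, with $z_i=\ln M_i+i+1+\Lambda$ for $i\le J$, and $z_{J+1}=\ln M_{J+1}+1+\Lambda$. The total failure probability is at most $2e^{-\Lambda}$.

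For $i\le J$ we have $z_i=O((i+1)\Lambda)$. Also, $(J+1)^2=O(2^J)=O(1/a)$. By (6), the deviations at these levels sum to
$$O\Big(\sqrt{r\Lambda/m}+(J+1)^2\Lambda/m\Big)=O(g/\sqrt K).$$

For the last level, put $\xi=gm/k$. By (6), $\xi\ge K/a$ and $rm/k\le2\xi/a\le2\xi^2$. Hence
$$\frac{z_{J+1}}{gm}\le\frac{\ln(2C_1\xi^2)}{\xi}+\frac2K=O\Big(\frac{\ln K}{K}\Big),$$
so this level contributes $O(g\sqrt{\ln K/K})$. For large $K$, the total is at most $g/4$. ∎

To finish, fix $U^*\in\mathcal U$ with $\mathrm{err}(U^*)\le\mathrm{opt}+1/m$. Since $e^{-m}\le\delta$, the following hold together with probability at least $1-5\delta$:

- the conclusions of Claims 2.8 and A.4;
- the conclusion of Claim A.3, for $A=X$ and for $A=X\setminus U^*$;
- $\mathrm{neg}(U^*)\le2m\mu(U^*)+3\ln(2/\delta)$, by (4).

The algorithm then examines some $V^*\in\mathcal V$ with $V^*\supseteq U^*$ and $\mathrm{neg}(V^*\setminus U^*)\le\rho\,\mathrm{neg}(U^*)$. Its excess error $E^*=\mathrm{err}(V^*)-\mathrm{opt}$ satisfies
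$$E^*\le\frac1m+\mu(V^*\setminus U^*)\le\frac{1+6\rho\,\mathrm{neg}(U^*)+2\tau}{m}\le12\rho\,\mathrm{opt}+O\Big(\frac{L+\rho\ln(1/\delta)}m\Big).$$

Let $E$ be the excess error of the output. The output is at least as good as $V^*$ on the second sample, so Claim A.4 gives $E-\frac12(E+\gamma)\le E^*+\frac12(E^*+\gamma)$. Therefore
$$E\le3E^*+2\gamma\le38\rho\,\mathrm{opt}+O\Big(\frac L{am}+\frac{\rho\ln(1/\delta)}m\Big).$$
Since $\rho=\alpha/40$ and $1/a\le1+40/\alpha$, the hypothesis on $m$ gives $E\le\alpha\,\mathrm{opt}+\varepsilon$. ∎
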